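# Convergence of the Doubly Nonnegative Relaxation Hierarchy on Stably Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima strengthened Lasserre's relaxation of a polynomial optimization problem in nonnegative variables by requiring its moment and localizing matrices to be entrywise nonnegative. We ask whether these linear inequalities can replace the Archimedean assumption. We prove that the resulting hierarchy converges for every objective if the feasible set is *stably bounded*, that is, if it stays bounded under small relative perturbations of the coefficients. For any prescribed supports of the constraints, this covers all bounded instances outside a set of positive codimension. Lasserre's bound, in contrast, is $-\infty$ at every order on an open set of such instances. If the constraints have nonzero constant terms, the strengthened bound becomes finite at an order polynomial in the numbers of variables and constraints, the degrees, and the reciprocal of the admissible perturbation. We also show that compactness alone does not ensure convergence, even in two variables, and that finite convergence fails on an open set of stably bounded instances.

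**Key words.** Doubly nonnegative cone relaxation, polynomial optimization, Archimedean assumption, Positivstellensatz, tropical geometry.

**AMS Classification.** 90C22, 90C23, 90C26, 14P10

## 1 Introduction

The convergence of Lasserre's semidefinite relaxations [11] for polynomial optimization problems (POPs) rests on Putinar's theorem [16]. That theorem needs the Archimedean assumption: the constraints, with sums of squares as multipliers, must certify that the feasible set is bounded. Jacobi and Prestel [10] characterized this assumption by valuations and showed that compactness does not imply it. Schmüdgen's theorem [18] needs only compactness, but uses a semidefinite block for every product of constraints. In practice one adds a ball constraint, which presupposes a known radius.

We consider the POP

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in K=\{x\in\mathbb R^n_+ : g_j(x)\ge0\ (j\in J)\},\tag{1}$$

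where $J=\{1,\dots,\ell\}$. Arima, Kim and Kojima [2, Section 6.3] observed that all matrices in Lasserre's relaxation of (1) may also be required to be entrywise nonnegative. The result is the *doubly nonnegative (DNN) hierarchy*. They noted that its bounds are at least as good as Lasserre's, so it converges whenever Lasserre's hierarchy does.

The purpose of this paper is to determine whether the added inequalities change the *assumption* needed for convergence. They do. It suffices that $K$ remain bounded when the coefficients of the $g_j$ are changed by a small relative amount, and no radius has to be supplied. For every sparsity pattern, almost every bounded instance has this property. The exceptional instances cannot all be included: we give two compact examples on which the DNN bound is $-\infty$ at every order.

The closest earlier results are the following.

- Jacobi and Prestel [10] give criteria for the Archimedean property in terms of the forms of highest degree. Such criteria miss sparse systems like their own counterexample, which our theorem covers.
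- Dickinson and Povh [5] extend Pólya's theorem to constrained sets in the orthant, using multipliers with nonnegative coefficients. Their certificate has a denominator and needs positivity at infinity after homogenization. Ours needs neither.
- Handelman [8] and Einsiedler and Tuncel [6] use initial forms to decide whether an ideal contains a polynomial with positive coefficients.
- Henrion [9] avoids the Archimedean assumption by regularizing the hierarchy. We leave the relaxation of [2] unchanged.

Our proofs borrow several ideas. The maximum principle in Section 4.1 adapts the Newton polytope arguments behind the tropical Nullstellensatz and Positivstellensatz of [7] and [1]. Passing to high powers so that one term dominates is in the spirit of Purbhoo [15]. The high degree perturbation in Section 4.3 follows Lasserre and Netzer [12]. The parity argument in Section 5 is the standard one for the example of [10].

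Section 2 fixes notation and presents an example. Section 3 states the results. The positive ones are proved in Section 4 and the negative ones in Section 5. Section 6 lists some remaining questions.

## 2 Preliminaries

### 2.1 Notation and symbols

Let $\mathbb R[x]_m$ be the space of polynomials of degree at most $m$, and let $\mathbb R_+[x]$ be the set of polynomials with nonnegative coefficients. For $\alpha\in\mathbb Z^n_+$, put $|\alpha|=\sum_i\alpha_i$. For $p=\sum p_\alpha x^\alpha$, put $p^\#=\sum|p_\alpha|x^\alpha$. The all-ones vector is $\mathbf 1$. An equation in (1) is written as two inequalities. We fix an even integer $d\ge2$ with $\deg g_j\le d$ for all $j\in J$.

Let $\mathcal G=\{1,x_1,\dots,x_n,g_1,\dots,g_\ell\}$ and $\omega_g=\lceil \deg g/2\rceil$. For an order $\omega\ge\max_g\omega_g$, define

$$\begin{aligned}
Q_\omega&=\Big\{\sum_{g\in\mathcal G}\sigma_g g:\ \sigma_g\text{ a sum of squares},\ \deg\sigma_g\le2(\omega-\omega_g)\Big\},\\
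P_\omega&=\Big\{\sum_{g\in\mathcal G}\pi_g g:\ \pi_g\in\mathbb R_+[x],\ \deg\pi_g\le2(\omega-\omega_g)\Big\},\\
D_\omega&=Q_\omega+P_\omega .
\end{aligned}$$

For $2\omega\ge\deg f$, with $L$ ranging over the linear functionals on $\mathbb R[x]_{2\omega}$, let

$$\lambda_\omega=\inf\{L(f):L(1)=1,\ L\ge0\text{ on }Q_\omega\},\qquad
\zeta_\omega=\inf\{L(f):L(1)=1,\ L\ge0\text{ on }D_\omega\}.$$

The localizing matrix of $g$ has entries $L(gx^{\alpha+\beta})$ with $|\alpha|,|\beta|\le\omega-\omega_g$. Hence $\lambda_\omega$ is Lasserre's bound and $\zeta_\omega$ is the DNN bound. They are the values of (41) and (42) in [2]. Both are nondecreasing in $\omega$, and $\lambda_\omega\le\zeta_\omega\le f^*$, where $f^*$ is the optimal value of (1).

For $0<\varepsilon<1$, define

$$K_\varepsilon=\{x\in\mathbb R^n_+: g_j(x)+\varepsilon g_j^\#(x)\ge0\ (j\in J)\}.$$

This is the union of the feasible sets obtained by changing each coefficient by a relative amount of at most $\varepsilon$. We call $K$, with its given description, **stably bounded** if $K_\varepsilon$ is bounded for some $\varepsilon\in(0,1)$.

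We use three published facts.

- **(F1)** If $\rho-\sum_i x_i^2$ is among the constraints, then every polynomial positive on the feasible set is a combination of $1$ and the constraints with sums of squares as multipliers [16].
- **(F2)** A continuous semialgebraic function on a closed semialgebraic set is bounded in absolute value by $c(1+\|x\|^2)^p$ for some $c>0$ and $p\in\mathbb Z_+$ [4, Proposition 2.6.2].
- **(F3)** A semialgebraic subset of $\mathbb R^N$ differs from its interior by a set of dimension less than $N$. A semialgebraic function on it is continuous outside a closed semialgebraic set of dimension less than $N$ [4, Chapter 2].

### 2.2 An illustrative example

Take the constraints of Jacobi and Prestel, with a cubic objective:

$$\begin{gathered}
g_1=2x_1-1,\qquad g_2=2x_2-1,\qquad g_3=1-x_1x_2,\\
f=(3-x_1)(4x_1-3)^2+(4x_2-3)^2.
\end{gathered}\tag{2}$$

Here $K\subset[1/2,2]^2$, and $f^*=0$ is attained only at the interior point $(3/4,3/4)$. The set $K_{1/3}$ is given by $x_1,x_2\ge1/4$ and $x_1x_2\le2$, so $K$ is stably bounded.

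We will see that $\lambda_\omega=-\infty$ for all $\omega$. The DNN relaxation, however, can use the identity $x_1g_2+2g_3=2-x_1$, whose multiplier $x_1$ is not a sum of squares.

Such an identity does not by itself bring (F1) into play. Sums of squares and polynomials in $\mathbb R_+[x]$ occur in $D_\omega$ separately, and their products are not allowed as multipliers. The usual theory of Archimedean modules therefore does not apply directly.

## 3 Main results

**Theorem 3.1** *Assume that $K$ is stably bounded.*

*(a) Every polynomial that is positive on $K$ lies in $D_\omega$ for some $\omega$.*

*(b) For every objective $f$, we have $\zeta_\omega\to f^*$ as $\omega\to\infty$.*

*Proof:* See Section 4.3. ∎

The main step is that the relaxation finds a bound on its own moments.

**Theorem 3.2** *Assume that $0<\varepsilon<1$, $R>0$ and $K_\varepsilon\subset[0,R)^n$. There are an even integer $b>0$ and a constant $C>0$ such that, for every $\omega\ge3b/2$,*

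$$CR^{|\alpha|}-x^\alpha\in D_\omega\qquad(|\alpha|\le2\omega-b).\tag{3}$$

*In particular, $\zeta_\omega>-\infty$ if $\omega\ge 3b/2$ and $\deg f\le2\omega-b$. If $g_j(0)\ne0$ for all $j\in J$, one can take*

$$b=(n+1)\,\ell\,d\,k,\qquad k=\Big\lceil\frac{3n}{\varepsilon}\log\frac{2nd}{\varepsilon}\Big\rceil .\tag{4}$$

*Proof:* See Sections 4.1 and 4.2. ∎

The number in (4) does not depend on $R$, and depends on the coefficients only through $\varepsilon$.

**Corollary 3.3** *Fix the supports of finitely many polynomial inequalities and equations in nonnegative variables. There is a semialgebraic set $Z$ of positive codimension in the space of their coefficients such that every bounded feasible set with coefficients outside $Z$ is stably bounded. For these instances, the DNN hierarchy converges for every objective.*

*Proof:* See Section 4.4. ∎

Stable boundedness and the Archimedean assumption are incomparable. Example (2) has only the former property. The constraint $1-x_1-(x_1-x_2)^2\ge0$ on $\mathbb R^2_+$ has only the latter.

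On the other hand, stable boundedness is the weakest hypothesis that can survive perturbation of the data. Suppose that the DNN bound for the objective $-\sum_ix_i$ is eventually finite for all nearby systems of inequalities with the same supports. Applying this to the system $g_j+\varepsilon g_j^\#$ shows that $K_\varepsilon$ is bounded.

Next we compare the DNN hierarchy with Lasserre's hierarchy supplied with a ball. With $R$ as in Theorem 3.2, put $\rho=2nR^2$, $z=\sum_ix_i^2$ and

$$\begin{gathered}
B_r=Q_r+\{\sigma(\rho-z):\sigma\text{ a sum of squares},\ \deg\sigma\le2r-2\},\\
\lambda_r^B=\sup\{\gamma:f-\gamma\in B_r\}.
\end{gathered}$$

**Theorem 3.4** *Assume that $K\neq\emptyset$ and $K_\varepsilon\subset[0,R)^n$.*

*(a) If $f-f^*\in B_r$ for some $r$, then $f^*-\zeta_\omega=O(2^{-\omega})$.*

*(b) If $K$ has nonempty interior, there is $c>0$ such that $\zeta_\omega\ge\lambda^B_{\lfloor c\omega\rfloor}-O(2^{-\omega/2})$.*

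*The constants depend on the instance.*

*Proof:* See Section 4.5. ∎

The hypothesis of (a) holds when linear independence of the active gradients, strict complementarity and second order sufficiency hold at every global minimizer [13, 14]. Under the hypothesis of (b), any polynomial convergence rate for the ball-constrained hierarchy, such as that of [3], passes to the DNN hierarchy.

The last theorem marks the limits of these results.

**Theorem 3.5**

*(a) For (2), at every order $\omega\ge2$, we have $\lambda_\omega=-\infty$ and $\zeta_\omega<f^*$, while $f^*-\zeta_\omega=O(2^{-\omega})$. Stable boundedness and the first two assertions persist under small changes of the nonzero coefficients of the $g_j$ and of all coefficients of the cubic $f$.*

*(b) There is a compact set $K\subset\mathbb R^2_+$ with nonempty interior, given by three inequalities, and a linear objective for which $\zeta_\omega=-\infty$ at every order.*

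*(c) There is a nonempty compact set $K\subset\mathbb R^3_+$, given by one equation, and a linear objective for which $\zeta_\omega=-\infty$ at every order. This remains so if $L$ must also be nonnegative on all products of the constraints of degree at most $2\omega$.*

*Proof:* See Section 5. ∎

Such products are what entrywise nonnegativity provides after slack variables are introduced, as in [2, Section 2.2]. By (c), that reformulation does not make compactness sufficient.

## 4 Proof

### 4.1 A maximum principle

The following lemma involves only linear inequalities.

**Lemma 4.1** *Let $0<\varepsilon<1$, and let $u_j,v_j\in\mathbb R_+[x]$ $(j\in J)$ have degree at most $d$ and satisfy $u_j(0)+v_j(0)>0$. Assume that, for each $x>0$ with $\max_ix_i\ge1$,*

$$(1+\varepsilon)u_j(x)\le(1-\varepsilon)v_j(x)\quad\text{for some }j\in J.\tag{5}$$

*Define $k$ and $b$ by (4). There is $C_0>0$ with the following property. If $m\in\mathbb Z_+$ and a linear functional $L$ on $\mathbb R[x]_{m+b}$ satisfies*

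$$\begin{aligned}
y_\alpha:=L(x^\alpha)&\ge0 &&(|\alpha|\le m+b),\\
L(x^\alpha(u_j-v_j))&\ge0 &&(|\alpha|\le m+b-d,\ j\in J),
\end{aligned}$$

*then $y_\alpha\le C_0\max_{|\beta|\le b}y_\beta$ for all $|\alpha|\le m$.*

*Proof: Step 1 (passing to powers).* Put $U_j=u_j^k$ and $V_j=v_j^k$, with coefficients $U_{j\delta}$ and $V_{j\gamma}$. Since

$$U_j-V_j=(u_j-v_j)\sum_{i=0}^{k-1}u_j^iv_j^{k-1-i},$$

we have

$$L(x^\alpha V_j)\le L(x^\alpha U_j)\qquad(|\alpha|\le m+b-kd).\tag{6}$$

Each $U_j$ and $V_j$ has at most $H=(1+kd)^n$ terms. Let $A=2nd/\varepsilon\ge4$. Then $1+kd\le A+\tfrac32A\log A\le A^2$, so $2H\le A^{3n}\le e^{\varepsilon k}$.

We also have $(1+\varepsilon)/(1-\varepsilon)\ge e^{2\varepsilon}$. Thus the inequality in (5) implies $V_j(x)\ge4H^2U_j(x)$ and $V_j(x)>0$. For such $x$ and $j$, the largest term of $V_j$ is at least $V_j(x)/H$, while every term of $2HU_j$ is at most $V_j(x)/(2H)$.

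*Step 2 (a barrier).* For $\theta\in\mathbb R^n$, define the polyhedral convex functions

$$\begin{aligned}
\phi_0(\theta)&=\max\{0,\theta_1,\dots,\theta_n\},\\
\phi_j(\theta)&=\max\Big\{\max_\gamma\,(\log V_{j\gamma}+\gamma\cdot\theta),\ \max_\delta\,(\log(2HU_{j\delta})+\delta\cdot\theta)\Big\},\\
\Phi&=m\phi_0+(n+1)\sum_{j\in J}\phi_j .
\end{aligned}$$

The inner maxima run over the nonzero coefficients. The subdifferential $\partial\phi_j(\theta)$ is the convex hull of the exponents attaining the maximum. Subdifferentials of these finite convex functions add [17, Theorem 23.8]. Put

$$W(\alpha)=\inf_\theta\ \exp(\Phi(\theta)-\alpha\cdot\theta).$$

Taking $\theta=0$ gives $W(\alpha)\le S_1:=e^{\Phi(0)}$ for all $\alpha$. Each $\phi_j$ is bounded below, because $U_j$ or $V_j$ has a positive constant term. Moreover, $m\phi_0(\theta)\ge\alpha\cdot\theta$ for $|\alpha|\le m$. Hence there is $S_0>0$ with $W(\alpha)\ge S_0$ for $|\alpha|\le m$. Neither $S_0$ nor $S_1$ depends on $m$ or $L$. Set $C_0=S_1/S_0$.

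Choose $\beta$ maximizing $W(\beta)y_\beta$ over $|\beta|\le m+b$. If the maximum is zero, then $y_\alpha=0$ for $|\alpha|\le m$ and we are done. Otherwise $y_\beta>0$ and $W(\beta)>0$. The polyhedral function $\Phi(\theta)-\beta\cdot\theta$ is then bounded below, so it attains its minimum at some $\theta$. This means

$$\beta\in m\,\partial\phi_0(\theta)+(n+1)\sum_{j\in J}\partial\phi_j(\theta).\tag{7}$$

*Step 3 (all $\theta_i$ are negative).* Suppose that $\max_i\theta_i\ge0$. Apply (5) to $x=(e^{\theta_1},\dots,e^{\theta_n})$. By Step 1, there is $j$ for which only terms of $V_j$ attain the maximum in $\phi_j(\theta)$.

By Carathéodory's theorem, the element of $\partial\phi_j(\theta)$ used in (7) is a convex combination of at most $n+1$ exponents of such terms. One of them, say $\gamma$, has weight at least $1/(n+1)$. Removing it gives

$$\alpha:=\beta-\gamma\in\partial(\Phi-\phi_j)(\theta).$$

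In particular, $\alpha\in\mathbb Z^n_+$ and $|\alpha|\le m+b-kd$.

Since $\phi_j(\theta)=\log V_{j\gamma}+\gamma\cdot\theta$, every $\theta'\in\mathbb R^n$ satisfies

$$(\Phi-\phi_j)(\theta')-\alpha\cdot\theta'\ \ge\ (\Phi-\phi_j)(\theta)-\alpha\cdot\theta=\log\frac{W(\beta)}{V_{j\gamma}}.$$

Let $\delta$ be an exponent of $U_j$. Add the inequality $\phi_j(\theta')-\delta\cdot\theta'\ge\log(2HU_{j\delta})$ and take the infimum over $\theta'$. We obtain

$$W(\alpha+\delta)\ge\frac{2HU_{j\delta}}{V_{j\gamma}}\,W(\beta).$$

As $|\alpha+\delta|\le m+b$, the choice of $\beta$ yields $U_{j\delta}\,y_{\alpha+\delta}\le V_{j\gamma}\,y_\beta/(2H)$. Summing over the at most $H$ exponents $\delta$ gives

$$L(x^\alpha U_j)\le\tfrac12V_{j\gamma}y_\beta<V_{j\gamma}y_\beta\le L(x^\alpha V_j).$$

This contradicts (6).

*Step 4.* We now have $\partial\phi_0(\theta)=\{0\}$, so (7) gives $|\beta|\le(n+1)\ell kd=b$. For $|\alpha|\le m$, it follows that

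$$S_0y_\alpha\le W(\alpha)y_\alpha\le W(\beta)y_\beta\le S_1y_\beta .\qquad∎$$

### 4.2 Proof of Theorem 3.2

Scaling the variables preserves the form of all the cones, so we may assume $R=1$. Let

$$u_j=(g_j^\#+g_j)/2,\qquad v_j=(g_j^\#-g_j)/2.$$

Then $g_j=u_j-v_j$ and $g_j+\varepsilon g_j^\#=(1+\varepsilon)u_j-(1-\varepsilon)v_j$. Hence

$$\psi=\max_{j\in J}\{(1-\varepsilon)v_j-(1+\varepsilon)u_j\}$$

is positive on the closed set $E=\{x\in\mathbb R^n_+:\max_ix_i\ge1\}$. If all $g_j(0)\neq0$, Lemma 4.1 applies to these pairs, with $b$ given by (4).

In general, put $t=1+\sum_ix_i$. Applying (F2) to $1/\psi$, we find an even $\kappa\ge0$ and $\eta>0$ such that $t^\kappa\psi\ge2\eta$ on $E$. The pairs $(t^\kappa u_j+\eta,\ t^\kappa v_j)$ then satisfy the hypotheses of Lemma 4.1 with $d+\kappa$ in place of $d$. Furthermore,

$$x^\alpha(t^\kappa g_j+\eta)\in P_\omega\qquad(|\alpha|\le2\omega-d-\kappa).$$

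In both cases we obtain an even $b$ and a constant $C_0$, independent of $\omega$. The lemma applies, with $m=2\omega-b$, to every $L$ that is nonnegative on $P_\omega$.

Let $S=\sum_{|\beta|\le b}x^\beta$, and let $T$ be its number of terms. The cone $P_\omega$ is finitely generated, so Farkas' lemma gives

$$C_0S-x^\alpha\in P_\omega\qquad(|\alpha|\le2\omega-b).\tag{8}$$

If $\omega\ge3b/2$, then (8) covers $\alpha=2\beta$ for all $|\beta|\le b$. With $a=C_0T$, we get

$$a(aT-S)=\sum_{|\beta|\le b}(x^\beta-a)^2+\sum_{|\beta|\le b}(C_0S-x^{2\beta})\in D_\omega .$$

Adding $C_0(aT-S)$ to (8) proves (3) with $C=a^2$.

We return to general $R$. Monomials and nonnegative constants lie in $D_\omega$, so (3) implies

$$C\,p^\#(R\mathbf 1)-p\in D_\omega\qquad(\deg p\le2\omega-b).\tag{9}$$

Taking $p=-f$ shows that $\zeta_\omega>-\infty$. ∎

### 4.3 Proof of Theorem 3.1

Choose $\varepsilon$ and $R$ as in Theorem 3.2. Suppose that

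$$f-\gamma=q+\sigma(\rho-z),\qquad q\in Q_r,\quad \deg\sigma\le2r-2,\tag{10}$$

where $\sigma$ is a sum of squares. Let $\omega\ge\max\{3b/2,\ r+b/2+2\}$, and let $N\ge2$ be the largest even integer not exceeding $\omega-r-b/2$.

The univariate polynomial $\rho-Z+Z^N/\rho^{N-1}$ is nonnegative on $\mathbb R$, as one sees by treating $Z\le\rho$ and $Z>\rho$ separately. It is therefore a sum of squares. Substituting $Z=z$ and multiplying by $\sigma$, we obtain

$$f-\gamma+\sigma z^N/\rho^{N-1}\in Q_\omega .$$

The polynomial $p=\sigma z^N/\rho^{N-1}$ has degree at most $2\omega-b$. Since $z(R\mathbf 1)=\rho/2$, it satisfies $p^\#(R\mathbf 1)\le\rho\,2^{-N}\sigma^\#(R\mathbf 1)$. By (9),

$$f-\gamma+C'\,2^{\,r-\omega}\sigma^\#(R\mathbf 1)\in D_\omega,\qquad C'=C\rho\,2^{b/2+1}.\tag{11}$$

Now let $f$ be positive on the compact set $K$, and choose $\gamma>0$ such that $f-\gamma$ is still positive on $K$. The constraint $\rho-z\ge0$ is redundant on $K$, so (F1) gives a representation (10). For large $\omega$, the added constant in (11) is less than $\gamma$. Thus $f\in D_\omega$, which proves (a).

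For any objective $f$ and any $\gamma<f^*$, part (a) gives $f-\gamma\in D_\omega$ for large $\omega$. Hence $\zeta_\omega\ge\gamma$, which proves (b). ∎

### 4.4 Proof of Corollary 3.3

Let $K(c)$ be the feasible set with coefficient vector $c$, and put

$$s(c)=\sup\{\|x\|_\infty:x\in K(c)\cup\{0\}\}.$$

The set on which $s$ is finite is semialgebraic, and $s$ is a semialgebraic function on it. By (F3), there is a semialgebraic set $Z$ of positive codimension such that $s$ is bounded near every $c\notin Z$ with $s(c)<\infty$.

Fix such a $c$. For small $\varepsilon$, the sets $K(c')$ with $|c'-c|\le\varepsilon|c|$ entrywise are uniformly bounded. Every $x\in K_\varepsilon$ lies in one of them. Indeed, for an inequality, replace $g_j$ by $g_j+\varepsilon g_j^\#$. For an equation we have $|g_j(x)|\le\varepsilon g_j^\#(x)$, so $g_j+\eta g_j^\#$ vanishes at $x$ for some $|\eta|\le\varepsilon$. Thus $K_\varepsilon$ is bounded, and Theorem 3.1 applies. ∎

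### 4.5 Proof of Theorem 3.4

Part (a) is (11) with $\gamma=f^*$.

For (b), (F1) gives $f-(f^*-1)\in B_r$ for all large $r$. Consider any representation (10) with $\gamma\ge f^*-1$. On $K$ we have $q\ge0$ and $\rho-z\ge\rho/2$. Hence $0\le\sigma\le C_1$ on $K$, where $C_1$ is independent of $r$ and $\gamma$.

Fix a cube of side $h$ in $K$. Interpolate $\sigma$ on the product grid with $M+1$ equally spaced nodes in each direction, where $M=2r$. The Lagrange polynomials $l_0,\dots,l_M$ in one direction satisfy

$$\sum_{i=0}^M l_i^\#(R)\le\Big(\frac{2RM}{h}\Big)^M\sum_{i=0}^M\frac1{i!\,(M-i)!}\le\Big(\frac{4eR}{h}\Big)^M .$$

Therefore $\sigma^\#(R\mathbf 1)\le C_1C_2^{\,r}$, with $C_2=(4eR/h)^{2n}$.

Choose $c\in(0,1/2]$ with $(2C_2)^c\le\sqrt2$, and take $r=\lfloor c\omega\rfloor$. For large $\omega$, (11) gives $\zeta_\omega\ge\gamma-C'C_1\,2^{-\omega/2}$. Taking the supremum over $\gamma$ completes the proof. ∎

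## 5 Limits of the hierarchy

### 5.1 A separation lemma

**Lemma 5.1** *Let $K\ne\emptyset$, and let $I$ be an ideal vanishing on $K$. Assume that a relation*

$$\sum_ig^{(i)}q_i^2+\sum_{g\in\mathcal G\setminus I}\pi_gg\in I,\qquad g^{(i)}\in\mathcal G\setminus I,\quad\pi_g\in\mathbb R_+[x],\tag{12}$$

*forces all $q_i\in I$ and all $\pi_g=0$. If $f-\gamma\notin D_\omega+I$, then some $L$ feasible for $\zeta_\omega$ vanishes on $I\cap\mathbb R[x]_{2\omega}$ and has $L(f)<\gamma$. The same holds for $Q_\omega$ and $\lambda_\omega$.*

*Proof:* Work in $\mathbb R[x]_{2\omega}$ modulo $I$. The image of $D_\omega$ is generated by finitely many classes $gx^\alpha$ and by the classes $gq^2$. Here $g\in\mathcal G\setminus I$, and $q$ ranges over the unit sphere of a complement of $I\cap\mathbb R[x]_{\omega-\omega_g}$ in $\mathbb R[x]_{\omega-\omega_g}$.

These generators form a compact set whose convex hull, by assumption, avoids the origin. The image is therefore closed. Separation gives a functional $L$ that is nonnegative on it and has $L(f-\gamma)<0$. Add a small positive multiple of the evaluation at a point of $K$, and normalize so that $L(1)=1$. The argument for $Q_\omega$ is the same. ∎

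The assumption holds with $I=0$ if all members of $\mathcal G$ are positive at some point.

### 5.2 Proof of (a) in Theorem 3.5

Use the graded lexicographic order with $x_1>x_2$. Up to positive factors, the leading terms of the members of $\mathcal G$ are $1$, $x_1$, $x_2$ and $-x_1x_2$. Multiplying by a square preserves the sign of the leading term and the parity of its exponent. Summands in $Q_\omega$ with the same leading monomial therefore have the same sign, and no cancellation occurs.

In particular, an element of $Q_\omega$ with leading monomial $x_1^3$ has a positive leading coefficient. The leading term of $f-\gamma$ is $-16x_1^3$. So $f-\gamma\notin Q_\omega$ for every $\gamma$, and Lemma 5.1 gives $\lambda_\omega=-\infty$.

Suppose that $f-f^*=q+\sum_g\pi_gg$ with $q\in Q_\omega$. All members of $\mathcal G$ are positive at the minimizer, so each $\pi_g$ vanishes at a positive point. Then each $\pi_g=0$ and $f-f^*\in Q_\omega$, which is impossible. Lemma 5.1 gives $\zeta_\omega<f^*$.

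Under the stated perturbations, the signs of the leading terms are unchanged and the feasible set remains stably bounded. The minimizers stay near $(3/4,3/4)$. Both arguments therefore persist.

Finally, $3-x_1>0$ on $K$, so (F1) and the form of $f$ in (2) give $f\in B_r$ for some $r$. Theorem 3.4(a) yields the rate. ∎

### 5.3 Proof of (b) in Theorem 3.5

Put $p=x_2-x_1$ and $q=p^2-x_1$, and take

$$g_1=p-1,\qquad g_2=q-1,\qquad g_3=4-pq,\qquad f=-x_1 .$$

On $K$ we have $1\le p,q\le4$, with $x_1=p^2-q$ and $x_2=x_1+p$. Thus $K$ is compact. All members of $\mathcal G$ are positive at $(3/4,9/4)$.

Apply the injective substitution $x_1=t^2$, $x_2=t^2+t+s$, under which $p=t+s$ and $q=2ts+s^2$. In the lexicographic order with $t>s$, the leading terms are as follows.

| Polynomial | $1$ | $x_1,\ x_2$ | $g_1$ | $g_2$ | $g_3$ |
|---|---|---|---|---|---|
| Leading term | $1$ | $t^2$ | $t$ | $2ts$ | $-2t^2s$ |

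Every nonzero square, and every monomial in $x$, has as its leading term a positive multiple of a square monomial in $(t,s)$. The sign of the leading term of a summand in $D_\omega$ is thus determined by the parity of its exponent, and no cancellation occurs.

An element of $D_\omega$ with leading monomial $t^2$ must therefore have a positive leading coefficient. Since $f-\gamma=-t^2-\gamma$, Lemma 5.1 gives $\zeta_\omega=-\infty$. ∎

### 5.4 Proof of (c) in Theorem 3.5

Let

$$h_4=(x_3-x_1x_2)^2+(x_1-x_2)^2(x_3+x_1x_2),\qquad h=h_4+x_1^2+x_2^2+x_3-1.$$

Take $K=\{x\in\mathbb R^3_+:h(x)=0\}$, $f=-x_3$ and $I=(h)$. The set $K$ contains $(1,0,0)$. It is compact because $h_4\ge0$ on the orthant.

Give $x_1,x_2,x_3$ the weights $1,1,2$, so that $h_4$ is the leading form of $h$. As a polynomial in $x_3$, the form $h_4$ is monic and quadratic. Its constant term is $x_1x_2(x_1^2-x_1x_2+x_2^2)$, and its discriminant is

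$$\Delta=(x_1-x_2)^2(x_1^2-10x_1x_2+x_2^2).$$

Note that $\Delta$ is not a square in $\mathbb R(x_1,x_2)$.

*Claim.* Suppose that $\sum_ig^{(i)}q_i^2+\pi$ is congruent to a constant modulo $h$. Here $g^{(i)}\in\{1,x_1,x_2,x_3\}$, $\pi\in\mathbb R_+[x]$, and each $q_i\ne0$ has degree at most one in $x_3$. Then all the summands are constant.

To prove this, let $M$ be the largest weighted degree of a summand, and suppose $M>0$. The part of weighted degree $M$ of the sum is a multiple of $h_4$. Thus

$$\sum_{i\in\Gamma}g^{(i)}\bar q_i^{\,2}+\pi_M=0\quad\text{on }\{h_4=0\},$$

where $\Gamma$ indexes the summands $g^{(i)}q_i^2$ of weighted degree $M$, $\bar q_i$ is the leading form of $q_i$, and $\pi_M$ is the part of $\pi$ of weighted degree $M$. Since $h_4(1,1,1)=0$, evaluation at $(1,1,1)$ gives $\pi_M=0$. Hence $\Gamma\neq\emptyset$.

- If $M$ is even, then $g^{(i)}\in\{1,x_3\}$ for $i\in\Gamma$. Over the open set $x_1x_2<0$, the form $h_4$ has a positive root $x_3$.
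- If $M$ is odd, then $g^{(i)}\in\{x_1,x_2\}$ for $i\in\Gamma$. Over the open set where $x_1,x_2>0$ and $\Delta>0$, the form $h_4$ has a real root $x_3$.

In both cases these $g^{(i)}$ are positive on the graph of a root of $h_4$ over a nonempty open set. So $\bar q_i$ vanishes on that graph for $i\in\Gamma$.

Write $\bar q_i=a_0+a_1x_3$ with $a_0,a_1\in\mathbb R[x_1,x_2]$. If $a_1\ne0$, the root is a rational function and $\Delta$ is a square, which is false. So $a_1=0$, and then $a_0=0$. This contradicts $q_i\ne0$ and proves the claim.

Since $h$ is monic and quadratic in $x_3$, we may reduce every $q_i$ in (12) to degree at most one in $x_3$. By the claim, the summands are then nonnegative constants with sum zero. This verifies the assumption of Lemma 5.1.

The claim also shows that $-x_3-\gamma\notin D_\omega+I$ for every $\gamma$, because $x_3$ could otherwise be absorbed into $\pi$. Hence $\zeta_\omega=-\infty$, and this is witnessed by functionals that vanish on $I\cap\mathbb R[x]_{2\omega}$. Every product of constraints is a monomial or lies in $I$, so these functionals satisfy the additional requirement as well. ∎

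## 6 Concluding remarks

The entrywise nonnegativity introduced in [2] changes the convergence theory of Lasserre's hierarchy. For every sparsity pattern, it makes the Archimedean assumption unnecessary on almost all bounded instances. The linear inequalities bound high moments in terms of low ones, and the semidefinite constraints then bound the low ones. Neither convergence on all compact sets nor generic finite convergence is obtained in this way.

We have not characterized convergence for the bounded instances that are neither stably bounded nor Archimedean. We also do not know whether the dependence on $\varepsilon$ in (4) is necessary. Finally, our bound on the order for constraints without constant terms involves the exponent $\kappa$ of Section 4.2, and we leave open whether a polynomial bound holds in that case.

## References

[1] M. Akian, A. Béreau and S. Gaubert, The tropical Nullstellensatz and Positivstellensatz for sparse polynomial systems. *Proceedings of ISSAC 2023*, ACM (2023).

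[2] N. Arima, S. Kim and M. Kojima, Extension of completely positive cone relaxation to polynomial optimization. Research Report B-471, Tokyo Institute of Technology (2013).

[3] L. Baldi and B. Mourrain, On the effective Putinar's Positivstellensatz and moment approximation. *Math. Program.*, **200** 71–103 (2023).

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).

[5] P. J. C. Dickinson and J. Povh, On an extension of Pólya's Positivstellensatz. *J. Global Optim.*, **61** 615–625 (2015).

[6] M. Einsiedler and S. Tuncel, When does a polynomial ideal contain a positive polynomial? *J. Pure Appl. Algebra*, **164** 149–152 (2001).

[7] D. Grigoriev and V. V. Podolskii, Tropical effective primary and dual Nullstellensätze. *Discrete Comput. Geom.*, **59** 507–552 (2018).

[8] D. Handelman, Positive polynomials and product type actions of compact groups. *Mem. Amer. Math. Soc.*, **54** (320) (1985).

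[9] D. Henrion, Density, determinacy, duality and a regularized moment-SOS hierarchy. arXiv:2512.05612 (2025).

[10] T. Jacobi and A. Prestel, Distinguished representations of strictly positive polynomials. *J. Reine Angew. Math.*, **532** 223–235 (2001).

[11] J. B. Lasserre, Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, **11** 796–817 (2001).

[12] J. B. Lasserre and T. Netzer, SOS approximations of nonnegative polynomials via simple high degree perturbations. *Math. Z.*, **256** 99–112 (2007).

[13] M. Marshall, *Positive Polynomials and Sums of Squares*, American Mathematical Society (2008).

[14] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.*, **146** 97–121 (2014).

[15] K. Purbhoo, A Nullstellensatz for amoebas. *Duke Math. J.*, **141** 407–445 (2008).

[16] M. Putinar, Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.*, **42** 969–984 (1993).

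[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

[18] K. Schmüdgen, The K-moment problem for compact semi-algebraic sets. *Math. Ann.*, **289** 203–206 (1991).
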